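\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,times}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Grp}{\mathcal{G}}
\newcommand{\cat}{\,\|\,}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\done}{\hfill$\square$}

\title{A Short Proof of the Superstate Approximation Bound for POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Partially Observable Markov Decision Process (POMDP) can be approximated by a finite MDP, the \textit{Superstate} MDP, whose state is a window of recent actions and observations. Anjarlekar, Etesami and Srikant proved that, under uniform filter stability, the gap between the two optimal value functions is exponentially small in the window length, with a better dependence on the horizon than the usual quadratic one. We give a short proof of this theorem. We write both Bellman equations as averages over the hidden state and split off the mass that the two beliefs share. One triangle inequality then gives the result, with no separate estimate of the reward error or the transition error. The proof yields a slightly smaller bound under a weaker hypothesis, and under that hypothesis the bound is exactly attained.
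\end{abstract}

\section{Introduction}

A reinforcement learning agent that cannot see the state of its environment must act on its past actions and observations. In a POMDP this past is summarized by the belief state, but there are in general infinitely many beliefs, and computing them requires the model. A common remedy is to keep the last $l$ action-observation pairs and to treat them as the state of a finite MDP \cite{kara}, called the Superstate MDP in \cite{aes}.

The main approximation theorem of Anjarlekar, Etesami and Srikant \cite[Theorem 2]{aes} measures the cost of this truncation. Suppose that rewards are bounded by $\bar r$ in absolute value, that the discount factor is $\gamma$, and that each belief update contracts total variation by a factor $1-\rho$. Put $\varepsilon=(1-\rho)^l$. The theorem says that, at every history, the two optimal values differ by at most
\begin{equation}\label{eq:source}
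\xi^{\mathrm{SMDP}}_{\mathrm{POMDP}}
=\frac{2\bar r\varepsilon}{1-\gamma}
+\frac{2\bar r\gamma\varepsilon}{(1-\gamma)(1-\gamma+\gamma\varepsilon)}.
\end{equation}
The term $\gamma\varepsilon$ in the denominator is what sets \eqref{eq:source} apart from the usual bound $2\bar r\varepsilon/(1-\gamma)^2$. For fixed $\varepsilon$, it makes the growth in the horizon $1/(1-\gamma)$ linear. It also accounts for most of the proof in \cite{aes}, which combines a reward estimate, an estimate for the law of the next observation, a dedicated inequality for four vectors, and a distinction between two cases. Later analyses of the Superstate MDP \cite{jordan,zaccaria,huang} use quadratic bounds. This raises a question: \emph{Does the sharper bound need any more work than the quadratic one?}

We show that it does not. Our contributions are the following.
\begin{itemize}
\item \textbf{A one-step proof:} Given the hidden state, the two models have the same reward and the same observation law. We therefore compare them at the level of the hidden state. If $\Delta$ is the worst value gap and $\Vmax=\bar r/(1-\gamma)$, one triangle inequality gives
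\[
\Delta\le(1-\varepsilon)\gamma\Delta+2\varepsilon \Vmax,
\]
which implies \eqref{eq:source}. None of the four ingredients listed above is needed. The only results we quote are the Bellman equations.

\item \textbf{A sharp bound under a weaker hypothesis:} The proof uses only that the belief of a history is within $\varepsilon$ of the belief of its window. It gives a bound slightly below \eqref{eq:source}, which cannot be improved under this hypothesis.
\end{itemize}
The paper \cite{aes} also applies its approximation theorem in a regret analysis of a learning algorithm. We do not reprove that application, and we comment on it in Appendix \ref{app:regret}.

\section{Related Work}

\noindent\textbf{Finite-window approximation of POMDPs:} Kara and Y\"uksel \cite{kara} bound the expected loss of window policies in terms of filter stability. The worst-case bound \eqref{eq:source} is due to \cite{aes}, whose model and notation we follow. We also keep their overall plan, standard in dynamic programming, of bounding the worst gap in terms of itself. Jordan and Kamgarpour \cite{jordan} and Zaccaria et al.\ \cite{zaccaria} treat model-based and constrained learning, with approximation errors of order $\varepsilon/(1-\gamma)^2$. Huang et al.\ \cite[Theorem 1]{huang} assume only that histories with the same window have $\varepsilon$-close beliefs. They obtain $2\bar r\varepsilon/(1-\gamma)^2$ by controlling the reward and transition errors, and note that \cite{aes} has a better dependence on $1-\gamma$ under a stronger assumption. Our Theorem \ref{thm:main} shows that the weaker assumption is enough.

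\medskip
\noindent\textbf{Sharp simulation lemmas:} The closest work in method is that of Lobel and Parr \cite{lobel}. They consider two MDPs on the same state space, with rewards in $[0,1]$ that differ by at most $\epsilon_R$ and transition laws that differ by at most $\epsilon_T$ in $\ell_1$. They prove that the values of a fixed policy differ by at most
\[
\frac{1}{1-\gamma}-\frac{1-\epsilon_R}{1-\gamma(1-\epsilon_T/2)},
\]
and that this is tight. Our bound is $2\bar r$ times this expression at $\epsilon_R=\varepsilon$ and $\epsilon_T=2\varepsilon$, so the form of the constant is theirs. Their argument also offers another route to Theorem \ref{thm:main}. One lifts both models to the space of histories, estimates the reward and transition errors, bounds the overlap of the time-$t$ distributions by induction on $t$, sums the resulting series, and optimizes over policies. Our proof takes the overlap once, between two beliefs inside the optimality equation, and needs neither the two estimates nor the induction nor the series.

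\medskip
\noindent\textbf{Coupling:} Splitting two distributions into a common part and two remainders is the classical construction of a maximal coupling \cite[Section 4.2]{levin}. Its use for perturbed transition kernels is also well established; see, for example, \cite{abate}. What we add is the observation that applying it to the hidden state settles the Superstate bound in a single step.

\section{Problem Description and Prior Results}

\subsection{POMDP Model and Notation}
\begin{itemize}
\item The sets $\mathcal S$, $\mathcal A$, $\mathcal Y$ of hidden states, actions and observations are finite. We write $\Sigma(\mathcal S)$ for the probability vectors on $\mathcal S$, and $\langle p,f\rangle=\sum_s p(s)f(s)$. For $p,q\in\Sigma(\mathcal S)$,
\[
\|p-q\|_{TV}=\tfrac12\sum_s|p(s)-q(s)|=1-\sum_s\min\{p(s),q(s)\}.
\]
\item The initial state has law $\bpi_0$. Action $a$ in state $s$ earns $r(s,a)\in[-\bar r,\bar r]$, leads to a state $s'\sim\mathcal P(\cdot\mid s,a)$, and produces an observation $y\sim\Phi(\cdot\mid s')$. The law of this observation is
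\[
\sigma(y\mid s,a)=\sum_{s'}\mathcal P(s'\mid s,a)\Phi(y\mid s').
\]
\item The discount factor is $\gamma\in[0,1)$. We set $\Vmax=\bar r/(1-\gamma)$, so that $\bar r+\gamma\Vmax=\Vmax$.
\item The belief update $K_{a,y}:\Sigma(\mathcal S)\to\Sigma(\mathcal S)$ is a fixed map that obeys Bayes' rule,
\[
(K_{a,y}v)(s')=\frac{\sum_s v(s)\mathcal P(s'\mid s,a)\Phi(y\mid s')}{\sum_s v(s)\sigma(y\mid s,a)},
\]
whenever the denominator is positive.
\item A history is a finite string of action-observation pairs. The set of histories is $\mathbb H$, and $\|$ denotes concatenation. Beliefs are defined by $\bpi(\emptyset)=\bpi_0$ and $\bpi(H\cat\{a,y\})=K_{a,y}\bpi(H)$. The entries of $\bpi(H)$ are written $\pi(s\mid H)$.
\end{itemize}

\subsection{Bellman's Equations}

We use the following textbook facts; see \cite[Chapter 6]{puterman}.

\begin{theorem}\label{thm:bellman}
Consider an MDP with countably many states, finitely many actions, kernel $P$, rewards $|R(x,a)|\le\bar r$ and discount factor $\gamma\in[0,1)$. Its optimal value function satisfies $|V|\le\Vmax$ and
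\[
V(x)=\max_a\Big[R(x,a)+\gamma\sum_{x'}P(x'\mid x,a)V(x')\Big].
\]
The same holds for the value function of a stationary policy $\mu$, with $\sum_a\mu(a\mid x)$ in place of $\max_a$.
\end{theorem}

Let $V^*$ be the optimal value function of the POMDP, that is, of its belief state MDP \cite{krishnamurthy}. On the countable set of beliefs $\bpi(H)$, Theorem \ref{thm:bellman} reads
\begin{equation}\label{eq:bell1}
V^*(\bpi(H))=\max_a\sum_s\pi(s\mid H)\Big[r(s,a)+\gamma\sum_y\sigma(y\mid s,a)\,V^*\big(\bpi(H\cat\{a,y\})\big)\Big].
\end{equation}

\section{Theoretical Results}

\subsection{Defining the Superstate MDP}

\begin{definition}[\cite{aes}]
Fix $l\ge1$. Let $\Grp(H)$ consist of the last $l$ pairs of $H$, or of all of $H$ if it is shorter. The states of the Superstate MDP are the histories $B$ with at most $l$ pairs. Action $a$ at $B$ earns $\sum_s\pi(s\mid B)r(s,a)$. The next state is $\Grp(B\cat\{a,y\})$, where $y$ is drawn with probability $\sum_s\pi(s\mid B)\sigma(y\mid s,a)$.
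\end{definition}

By Theorem \ref{thm:bellman}, the optimal value function $\tilde V$ of this MDP satisfies
\begin{equation}\label{eq:bell2}
\tilde V(B)=\max_a\sum_s\pi(s\mid B)\Big[r(s,a)+\gamma\sum_y\sigma(y\mid s,a)\,\tilde V\big(\Grp(B\cat\{a,y\})\big)\Big].
\end{equation}

\subsection{How far apart are the optimal values?}

The hypothesis of \cite{aes} is the following.

\begin{assumption}[Uniform Filter Stability]\label{as:ufs}
There is $\rho\in(0,1)$ such that, for all $a,y$ and all $v,v'\in\Sigma(\mathcal S)$,\footnote{It is enough to assume this where the denominator in Bayes' rule is positive. That set of beliefs is either empty or dense, since if it is nonempty it contains every belief of full support. In the first case take $K_{a,y}$ constant, and in the second extend it by continuity. The inequality then holds on all of $\Sigma(\mathcal S)$.}
\[
\|K_{a,y}v-K_{a,y}v'\|_{TV}\le(1-\rho)\|v-v'\|_{TV}.
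\]
\end{assumption}

We need only the following immediate consequence, which is also the starting point of \cite{aes}. All proofs, including this one, are in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:window}
Under Assumption \ref{as:ufs}, the number $\varepsilon=(1-\rho)^l$ satisfies
\begin{equation}\label{eq:window}
\|\bpi(H)-\bpi(\Grp(H))\|_{TV}\le\varepsilon\qquad\text{for all }H\in\mathbb H.
\end{equation}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
If \eqref{eq:window} holds for some $\varepsilon\in[0,1)$, then for every $H\in\mathbb H$,
\begin{equation}\label{eq:main}
\big|V^*(\bpi(H))-\tilde V(\Grp(H))\big|\le
\frac{2\bar r\varepsilon}{(1-\gamma)(1-\gamma+\gamma\varepsilon)}=:\xi(\varepsilon).
\end{equation}
In particular, under Assumption \ref{as:ufs} the gap is at most the quantity $\xi^{\mathrm{SMDP}}_{\mathrm{POMDP}}$ in \eqref{eq:source}.
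\end{theorem}

The last sentence is Theorem 2 of \cite{aes}, with the same constants and with rewards of either sign. The bound $\xi(\varepsilon)$ also never exceeds the quadratic bound $2\bar r\varepsilon/(1-\gamma)^2$ or the trivial bound $2\Vmax$. Appendix \ref{app:tight} shows that equality can occur in \eqref{eq:main}.

The proof applies equally to a fixed Superstate policy $\mu$. Let $\tilde V^\mu$ be its value in the Superstate MDP. Let $V^\mu(H)$ be the value in the POMDP of continuing from $H$ with actions $a_t\sim\mu(\cdot\mid\Grp(H_t))$.

\begin{corollary}\label{cor:policy}
Under the hypothesis of Theorem \ref{thm:main}, $|V^\mu(H)-\tilde V^\mu(\Grp(H))|\le\xi(\varepsilon)$ for all $\mu$ and $H$. If $\mu$ is optimal for the Superstate MDP, then $V^*(\bpi(H))-V^\mu(H)\le2\xi(\varepsilon)$.
\end{corollary}

\subsection{Intuition about Theorem \ref{thm:main}}

Equations \eqref{eq:bell1} and \eqref{eq:bell2} describe the same experiment: draw a hidden state, collect its reward, emit an observation, and continue. Only the belief used for the draw differs. By \eqref{eq:window}, the two draws can be made to agree with probability $1-\varepsilon$. On that event the rewards cancel and the observations agree, leaving only the discounted gap $\gamma\Delta$ of the next step. With the remaining probability $\varepsilon$ we pay the whole range $2\Vmax$, which covers the present reward and the future together. The usual argument charges $\gamma\Delta$ on this second event as well, and that is why it gives $(1-\gamma)^2$ in the denominator.

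\section{Conclusion}

The Superstate approximation bound follows from one decomposition of two beliefs, once the Bellman equations are written as averages over the hidden state. The resulting constant is the best possible when only the closeness of beliefs is assumed. We leave open how much it can be lowered by using the full contraction property in Assumption \ref{as:ufs}.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:window}}

If $H$ has at most $l$ pairs, then $\Grp(H)=H$. Otherwise write $H=H'\cat\Grp(H)$. Then $\bpi(H)$ and $\bpi(\Grp(H))$ are the images of $\bpi(H')$ and $\bpi_0$ under the same $l$ updates. The distance starts at no more than $1$, and each update multiplies it by at most $1-\rho$. \done

\subsection{Proof of Theorem \ref{thm:main}}

Let $\Delta=\sup_H|V^*(\bpi(H))-\tilde V(\Grp(H))|$, which is at most $2\Vmax$. Fix $H$, put $p=\bpi(H)$ and $q=\bpi(\Grp(H))$, and define
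\begin{align*}
f_a(s)&=r(s,a)+\gamma\sum_y\sigma(y\mid s,a)\,V^*\big(\bpi(H\cat\{a,y\})\big),\\
g_a(s)&=r(s,a)+\gamma\sum_y\sigma(y\mid s,a)\,\tilde V\big(\Grp(H\cat\{a,y\})\big).
\end{align*}
Then $|f_a|,|g_a|\le\bar r+\gamma\Vmax=\Vmax$ and $|f_a-g_a|\le\gamma\Delta$. Since $\Grp(\Grp(H)\cat\{a,y\})=\Grp(H\cat\{a,y\})$, equations \eqref{eq:bell1} and \eqref{eq:bell2} say that
\begin{equation}\label{eq:both}
V^*(\bpi(H))=\max_a\,\langle p,f_a\rangle,\qquad \tilde V(\Grp(H))=\max_a\,\langle q,g_a\rangle.
\end{equation}
By \eqref{eq:window}, the vector $\min\{p,q\}$ has mass at least $1-\varepsilon$. Scale it down to a vector $m$ of mass exactly $1-\varepsilon$. Then $p-m$ and $q-m$ are nonnegative and have mass $\varepsilon$, so for every $a$,
\[
\big|\langle p,f_a\rangle-\langle q,g_a\rangle\big|
=\big|\langle m,f_a-g_a\rangle+\langle p-m,f_a\rangle-\langle q-m,g_a\rangle\big|
\le(1-\varepsilon)\gamma\Delta+2\varepsilon\Vmax.
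\]
The two maxima in \eqref{eq:both} therefore differ by at most the same amount. Taking the supremum over $H$ gives $\Delta\le(1-\varepsilon)\gamma\Delta+2\varepsilon\Vmax$, which rearranges to \eqref{eq:main}.

For the last assertion, take $\varepsilon=(1-\rho)^l$ by Lemma \ref{lem:window}, and note that
\[
\xi(\varepsilon)=2\varepsilon\Vmax+(1-\varepsilon)\gamma\,\xi(\varepsilon)
\le 2\varepsilon\Vmax+\gamma\,\xi(\varepsilon)=\xi^{\mathrm{SMDP}}_{\mathrm{POMDP}}.
\tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{cor:policy}}

Repeat the last proof with $V^\mu(\cdot)$ and $\tilde V^\mu$ in place of $V^*(\bpi(\cdot))$ and $\tilde V$. Apply Theorem \ref{thm:bellman} to the Superstate MDP, and to the POMDP viewed as an MDP on $\mathbb H$. It shows that \eqref{eq:both} holds with both maxima replaced by the same average $\sum_a\mu(a\mid\Grp(H))$. The rest is unchanged and gives the first claim. If $\mu$ is optimal, then $\tilde V^\mu=\tilde V$, and adding \eqref{eq:main} gives the second. \done

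\section{Two Examples}

Neither example is used in the proofs above.

\subsection{An Example Attaining the Bound}\label{app:tight}

We adapt the leaking two-state chain of \cite{lobel}. Fix $l\ge1$, $\varepsilon\in(0,1)$, $\gamma\in[0,1)$ and $\bar r>0$. There is one action, and the states are $z_1,\dots,z_l$, $\mathsf{good}$, $\mathsf{bad}$ and $\mathsf{dead}$.
\begin{itemize}
\item The chain starts at $z_1$ and moves along $z_1\to\dots\to z_l$. From $z_l$ it goes to $\mathsf{good}$ with probability $1-\varepsilon$ and to $\mathsf{bad}$ otherwise. From $\mathsf{bad}$ it goes to $\mathsf{dead}$. The states $\mathsf{good}$ and $\mathsf{dead}$ are absorbing.
\item The observation is $1$ in $\mathsf{dead}$ and $0$ elsewhere, so histories are binary strings.
\item The reward is $\bar r$ in $\mathsf{good}$ and $-\bar r$ elsewhere.
\end{itemize}
Write $e_s$ for the point mass at $s$. Where Bayes' rule has a zero denominator, set $K_0v=e_{\mathsf{good}}$ and $K_1v=e_{\mathsf{dead}}$. Then $K_1$ is constant, and $K_0$ sends every belief supported on $\{\mathsf{good},\mathsf{bad},\mathsf{dead}\}$ to $e_{\mathsf{good}}$.

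If $H$ has length at most $l$, or if $\Grp(H)$ contains a $1$, then $\bpi(H)=\bpi(\Grp(H))$. In the remaining case $\bpi(H)=e_{\mathsf{good}}$, while $\Grp(H)=0^l$ has belief $(1-\varepsilon)e_{\mathsf{good}}+\varepsilon e_{\mathsf{bad}}$. Hence \eqref{eq:window} holds.

The history $H=0^{l+1}$ has positive probability, and $V^*(\bpi(H))=\Vmax$. Every Superstate that ends in $1$ has value $-\Vmax$, so \eqref{eq:bell2} gives
\[
\tilde V(0^l)=(1-\varepsilon)\big(\bar r+\gamma\tilde V(0^l)\big)-\varepsilon\Vmax.
\]
Subtract this from $\Vmax=(1-\varepsilon)(\bar r+\gamma\Vmax)+\varepsilon\Vmax$. The gap $D=\Vmax-\tilde V(0^l)$ satisfies $D=(1-\varepsilon)\gamma D+2\varepsilon\Vmax$, so $D=\xi(\varepsilon)$. This proves sharpness under \eqref{eq:window}. We make no such claim under the stronger Assumption \ref{as:ufs}.

\subsection{An Example Concerning the Regret Bound}\label{app:regret}

Theorem 3 of \cite{aes} concerns an algorithm that applies exponential weights to linear estimates of the Q-function. Its regret is the sum, over $T$ steps, of $V^*(\bpi_0)$ minus the Superstate value of the current policy. The stated bound is $T(\xi_{\mathrm{FA}}+\xi_{\mathrm{HA}})+\mathcal O(T^{3/4}\log T)$. Here $\xi_{\mathrm{FA}}$ is twice the average sup-norm error of the best linear fit to the Q-functions of the iterates, and $\xi_{\mathrm{HA}}$ carries an overall factor $(1-\rho)^l$. We exclude this statement because it does not hold with $\xi_{\mathrm{FA}}$ as defined there.

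To see this, take one state, one observation, two actions with rewards $\pm1$, $l=1$, $\gamma=0.9$, and a single feature equal to $1$ everywhere. The estimated Q-functions do not depend on the action, so every iterate is the uniform policy. Its value is $0$ and the optimal value is $10$, so the regret is $10T$. Its Q-function equals $\pm1$, whose best constant fit is $0$, so $\xi_{\mathrm{FA}}=2$.

Assumption \ref{as:ufs} holds here for every $\rho\in(0,1)$. The Superstate transition matrix of the uniform policy has identical rows, so the mixing constant $\rho'$ appearing in $\xi_{\mathrm{HA}}$ can be held at $1/2$. Taking $\rho$ close to $1$ then makes $\xi_{\mathrm{HA}}\le1$ for all large $T$, and the stated bound is at most $3T+o(T)$. This example does not affect the approximation theorem.

\end{document}
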